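# Finite mixture models learn the number of components of the best-fitting mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite mixture model (FMM) with a prior on the number of components is a standard tool for counting subpopulations. Cai, Campbell and Broderick proved that its component-count posterior diverges when the data distribution is not a finite mixture but lies in the Kullback–Leibler (KL) support of the prior. For the standard FMM prior, we remove the support condition and determine the limit of the posterior. Let $\kappa$ be the number of components of the best-fitting mixture, with $\kappa=\infty$ if no finite mixture fits best. Under regularity conditions that hold for multivariate Gaussian components and *every* data density, the posterior concentrates on $\kappa$ almost surely. In particular, it diverges if and only if $\kappa=\infty$. Both outcomes occur under misspecification. With unrestricted Gaussian components, the posterior diverges at every density that is not a finite Gaussian mixture, however heavy its tails. With a lower bound on the variances, it correctly counts small, well-separated clusters of arbitrary shape.

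## 1 Introduction

Mixture models are often fitted in order to count something, such as ancestral populations or cell types. The usual Bayesian approach puts a prior on the number of components and reports its posterior (Richardson and Green, 1997; Miller and Harrison, 2018). The component family is chosen for convenience and is rarely exactly right. What does this posterior converge to as data accumulate?

Two cases are understood. If the data come from a finite mixture of the chosen family, the posterior finds the true count (Nobile, 1994; Guha et al., 2021; Miller, 2023). If the data distribution is not a finite mixture but belongs to the KL support of the prior, the posterior *diverges*: every fixed count has posterior probability tending to zero (Cai et al., 2021).

In both cases the model can reproduce the data distribution, exactly or in the limit. This requirement fails in two common situations. The data may be heavy-tailed: a density without a second moment is at infinite KL divergence from every finite Gaussian mixture (Nguyen, 2026, Theorem 3.4). Or the components may be constrained, for instance by a variance floor, so that mixtures cannot approximate the data distribution even weakly.

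We give a single answer that covers all of these situations. The posterior learns the number of components of the best-fitting mixture, defined in a way that makes sense even when every KL divergence is infinite. The sufficient condition for divergence of Cai et al. is thereby replaced by a necessary and sufficient one.

Section 2 states the result, Section 3 gives its assumptions, and Section 4 proves it. Section 5 treats dependent data, power posteriors and other priors. Related work is in Section 6, and Section 7 works out two constrained models.

**Filling the remaining gap.** The argument of Cai et al. starts from Schwartz's consistency theorem, which is unavailable outside the KL support. We instead compare the marginal likelihoods of $k$ and $k+1$ components directly. The comparison is deterministic and needs no moments.

The converse is harder. Contraction of the mixing measure does not bound its number of atoms, since an atom can be split or a light one added. For Gaussians there is a further obstacle: one Gaussian is a continuous mixture of narrower ones, so a mixture with many components can fit well while none of them is near the right place. We show that such configurations have negligible prior mass, and that in all remaining configurations a surplus component costs a power of the sample size. Neither a compact parameter space nor second-order identifiability is needed.

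## 2 Main result

Let $\Psi=\{\psi_\theta:\theta\in\Theta\}$ be a family of densities, and write $f_g=\int\psi_\theta\,dg(\theta)$. The prior $\Pi$ draws $g=\sum_{j=1}^K w_j\delta_{\theta_j}$ according to

$$
K\sim\pi,\qquad (w_1,\dots,w_K)\mid K\sim \mathrm{Dirichlet}(\gamma,\dots,\gamma),\qquad \theta_j\overset{\text{i.i.d.}}{\sim}H. \tag{1}
$$

Here $\gamma>0$, $\pi_k>0$ for all $k\ge1$, $H$ is nonatomic with full support, and the $\theta_j$ are independent of $K$ and the weights. The model treats $X_{1:N}$ as a sample from $f_g$, but the data actually have distribution $P_0$.

Call a finite mixture $f$ *saturated* if

$$
\int\frac{\psi_\theta}{f}\,dP_0\le1\qquad\text{for all }\theta\in\Theta. \tag{2}
$$

This is the population form of the gradient condition of Lindsay (1983). Since $\log t\le t-1$, it implies $\int\log(f'/f)\,dP_0\le0$ for every mixture $f'$, so no mixture fits better than $f$. Let $\kappa=\kappa(P_0)$ be the least number of components of a saturated mixture, and set $\kappa=\infty$ if there is none.

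**Theorem 2.1 (Main result).** *Let $X_1,X_2,\dots$ be i.i.d. from $P_0$, and let $\Pi$ be the prior (1). Suppose that:*

- *Assumption 3.1: $\Psi$ is positive, is continuous, and has vanishing limits;*
- *Assumption 3.2: $\Psi$ is analytic and first-order identifiable;*
- *Assumption 3.3: $H$ has a positive continuous density, and $\pi$ has all moments.*

*Then for every $k\in\mathbb N$,*

$$
\Pi(K=k\mid X_{1:N})\longrightarrow \mathbf 1\{k=\kappa\}\qquad P_0\text{-a.s.}
$$

*Hence the posterior diverges if and only if no finite mixture is saturated. More precisely:*

*(a) Under Assumption 3.1 alone, for each $k<\kappa$ there is $c_k>0$ such that, almost surely, $\Pi(K=k\mid X_{1:N})\le e^{-c_kN}$ for all large $N$.*

*(b) If $\kappa<\infty$, there is $\eta>0$ such that, almost surely, $\Pi(K\ne\kappa\mid X_{1:N})\le N^{-\eta}$ for all large $N$.*

The hypothesis on $P_0$ in Cai et al. (2021, Theorem 2.1) is a special case of $\kappa=\infty$. Indeed, if $P_0$ is in the KL support and $f$ is saturated, then $\mathrm{KL}(P_0,f)\le\inf_g\mathrm{KL}(P_0,f_g)=0$, so $P_0$ is a finite mixture.

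For Gaussian components, it is enough that $P_0$ has a density.

**Proposition 2.2.** *Let $P_0$ have a Lebesgue density on $\mathbb R^d$. Let $\Psi$ consist of the Gaussians $\mathcal N(m,\Sigma)$ with $m\in\mathbb R^d$ and with $\Sigma$ ranging over*

1. *all positive definite matrices, or*
2. *all positive definite diagonal matrices, or*
3. *all diagonal matrices with diagonal entries at least $\sigma^2$, for a fixed $\sigma>0$.*

*Then Assumptions 3.1 and 3.2 hold. In cases 1 and 2, $\kappa<\infty$ if and only if $P_0$ is a finite mixture of $\Psi$.*

So in cases 1 and 2 the KL-support hypothesis can be deleted. For example, the posterior diverges on Cauchy data, and on Gaussian data with any positive amount of Cauchy contamination. Proposition B.1 extends this conclusion to other location-scale families.

For constrained families the hypothesis cannot be deleted. In case 3 the posterior can recover the true number of non-Gaussian clusters (Proposition 7.2). For Gaussian location mixtures on an interval and data densities with an exponential moment, KL support turns out to be *necessary* for divergence (Proposition 7.3).

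**Extension: dependent data, varying priors and power posteriors.** Part (a) holds along every data sequence whose empirical distribution converges weakly to $P_0$. It also allows data-dependent priors and likelihood powers that tend to zero (Corollary 5.1).

**Extension: an upper bound on the count.** If the prior allows at most $\tilde k$ components, the posterior concentrates on $\min(\kappa,\tilde k)$ (Corollary 5.2).

## 3 Precise setup and assumptions in Theorem 2.1

### 3.1 Notation and setup

The sample space $\mathbb X$ is locally compact and Polish, $\Theta$ is Polish, and the $\psi_\theta$ are densities with respect to a $\sigma$-finite measure $\mu$. Let $\mathbb F_k$ be the set of mixtures with at most $k$ components. We write $P_N$ for the empirical distribution and $\Rightarrow$ for weak convergence. The posterior is given by

$$
Z_k=\int\prod_{n=1}^Nf_g(X_n)\,\Pi(dg\mid K=k),\qquad \Pi(K=k\mid X_{1:N})=\frac{\pi_kZ_k}{\sum_l\pi_lZ_l}.
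$$

We assume throughout that the denominator is finite. This holds almost surely when $P_0\ll\mu$, because the denominator is a probability density on $\mathbb X^N$.

### 3.2 Model assumptions

The first assumption is a pointwise counterpart of the degenerate-limits condition of Cai et al. A component whose parameter escapes must spread out, move away, or collapse onto a set that the data do not visit.

**Assumption 3.1.** The map $(\theta,x)\mapsto\psi_\theta(x)$ is positive and continuous. Moreover, $\Psi$ has *vanishing limits*: if $(\theta_n)$ has no convergent subsequence in $\Theta$, then along some subsequence $\psi_{\theta_n}\to0$ locally uniformly outside a closed $P_0$-null set.

The other two assumptions are used only for part (b). Parameters on the boundary of $\Theta$ are allowed, which matters for variance floors.

**Assumption 3.2.** The set $\Theta\subseteq\mathbb R^p$ is the intersection of an open set with a product of nondegenerate closed intervals, possibly unbounded. Furthermore:

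(i) For each $\theta_0\in\Theta$ there are an open polydisc $V\subseteq\mathbb C^p$ centered at $\theta_0$ and a measurable $M:\mathbb X\to[1,\infty)$ with the following properties. For each $x$, the function $\theta\mapsto\log(\psi_\theta(x)/\psi_{\theta_0}(x))$ extends holomorphically to $V$ with modulus at most $M(x)$. Either $e^M\psi_{\theta_0}$ is bounded by a multiple of a finite mixture, or $\int e^M dP_0<\infty$.

(ii) For any distinct $\theta_1,\dots,\theta_n$, the functions $\psi_{\theta_j}$ and their parameter derivatives $\partial_i\psi_{\theta_j}$, for $j\le n$ and $i\le p$, are linearly independent modulo $P_0$-null sets.

**Assumption 3.3.** The measure $H$ has a positive continuous Lebesgue density on $\Theta$, and $\sum_kk^n\pi_k<\infty$ for every $n$.

Assumption 3.3 covers normal-inverse-Wishart and normal-gamma base measures, with geometric or shifted Poisson priors on $K$.

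Under Assumption 3.2(ii), a saturated mixture is unique. If $f$ and $f'$ are both saturated, then $\int(f/f'+f'/f)\,dP_0\le2$. This forces $f=f'$ $P_0$-a.e., so their mixing measures agree.

## 4 Proof of Theorem 2.1

Section 4.1 proves part (a) by showing that, below $\kappa$, one more component raises the marginal likelihood exponentially. For part (b), Section 4.2 describes the mixtures that fit almost as well as the saturated one. Section 4.3 bounds their prior mass, and Section 4.4 converts that bound into a posterior bound. The standard results we use are stated in Appendix A.

### 4.1 Too few components

For a probability measure $P$, a finite mixture $f$ and $(w,\theta)\in(0,1)\times\Theta$, define the gain from adding a component by

$$
G_P(f;w,\theta)=\int\log\Big(1-w+w\frac{\psi_\theta}{f}\Big)\,dP .
$$

The integrand is at least $\log(1-w)$, which is why no tail condition is needed.

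**Lemma 4.1.** *Let Assumption 3.1 hold and let $k<\kappa$. There are $c>0$, a weak neighborhood $U$ of $P_0$, and finitely many nonempty open sets $W_l\subseteq(0,1)\times\Theta$ with the following property. For every $P\in U$ and $f\in\mathbb F_k$, we have $G_P(f;\cdot)\ge c$ throughout at least one $W_l$.*

*Proof.* Let $W_1,W_2,\dots$ be a countable base of nonempty open sets. If the lemma fails, there are $Q_n\Rightarrow P_0$ and $f_n\in\mathbb F_k$ such that each of $W_1,\dots,W_n$ contains a point at which $G_{Q_n}(f_n;\cdot)<1/n$.

Pass to a subsequence along which the $k$ weights converge and each of the $k$ components either has a convergent parameter or vanishes as in Assumption 3.1. Let $f_\infty$ be the sum of the limits of the convergent components, with their limiting weights. There is a closed $P_0$-null set $Y$ such that $f_n(x_n)\to f_\infty(x)$ whenever $x_n\to x\notin Y$.

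Either $f_\infty=0$, or $f_\infty=af$ with $0<a\le1$ and $f\in\mathbb F_k$. No element of $\mathbb F_k$ is saturated. So in both cases some $\theta$ satisfies $\int\psi_\theta/f_\infty\,dP_0>1$, with the convention $1/0=\infty$. Choose $T<\infty$ with $\int\min(\psi_\theta/f_\infty,T)\,dP_0>1$. Differentiating at $w=0$ shows that, for some $w\in(0,1)$, the function

$$
h=\log\big(1-w+w\min(\psi_\theta/f_\infty,T)\big)
$$

satisfies $\int h\,dP_0>0$.

Every neighborhood of $(w,\theta)$ contains some $W_l$. Hence there are $(w_n,\theta_n)\to(w,\theta)$ with $G_{Q_n}(f_n;w_n,\theta_n)<1/n$. Put $h_n=\log(1-w_n+w_n\min(\psi_{\theta_n}/f_n,T))$. These functions are uniformly bounded, and $h_n(x_n)\to h(x)$ whenever $x_n\to x\notin Y$. Skorokhod's representation theorem and dominated convergence give

$$
\frac1n>G_{Q_n}(f_n;w_n,\theta_n)\ge\int h_n\,dQ_n\longrightarrow\int h\,dP_0>0,
$$

a contradiction. ∎

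Draw $g\sim\Pi(\cdot\mid K=k)$ and, independently, $(w,\theta)\sim R_k:=\mathrm{Beta}(\gamma,k\gamma)\otimes H$. Then $(1-w)g+w\delta_\theta$ has law $\Pi(\cdot\mid K=k+1)$. Therefore, whenever $P_N\in U$,

$$
Z_{k+1}=\int\prod_{n=1}^Nf_g(X_n)\left[\int e^{NG_{P_N}(f_g;w,\theta)}\,dR_k\right]\Pi(dg\mid K=k)\ \ge\ Z_k\,e^{cN}\min_lR_k(W_l). \tag{3}
$$

The minimum is positive because $H$ has full support, and $P_N\Rightarrow P_0$ almost surely. Since $\Pi(K=k\mid X_{1:N})\le\pi_kZ_k/(\pi_{k+1}Z_{k+1})$, part (a) follows with $c_k=c/2$.

### 4.2 Geometry around the saturated mixture

From now on $\kappa<\infty$ and all three assumptions hold. The positive constants $c$ and $C$ may change from line to line, but never depend on $k$, $\epsilon$ or $N$.

Let $g^*=\sum_{j=1}^\kappa w_j^*\delta_{\theta_j^*}$ be the mixing measure of the saturated mixture $f^*$. Define

$$
d\nu_\theta=\frac{\psi_\theta}{f^*}\,dP_0,\qquad D(\theta)=\nu_\theta(\mathbb X).
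$$

By (2), $D\le1$. Since $\sum_jw_j^*\nu_{\theta_j^*}=P_0$, we have $D(\theta_j^*)=1$ for each $j$.

The measures on $\mathbb X$ of mass at most one form a compact metrizable space under vague convergence. Assumption 3.1 gives the following alternative.

> **(V)** If $\theta_n\to\theta$, then $\nu_{\theta_n}\to\nu_\theta$ vaguely. If $(\theta_n)$ has no convergent subsequence, every vague limit point of $(\nu_{\theta_n})$ is singular with respect to $P_0$, and possibly zero.

The first statement follows from uniform convergence of $\psi_{\theta_n}/f^*$ on compact sets. For the second, test against continuous functions with compact support disjoint from the closed null set.

Choose a dense sequence $(\phi_l)_{l\ge1}$ in the unit ball of $C_0(\mathbb X)$, and put $\Phi(\nu)=(2^{-l}\int\phi_l\,d\nu)_{l\ge1}\in\ell^2$. The map $\Phi$ is linear and injective on finite signed measures. It satisfies $\|\Phi(\nu)\|\le|\nu|(\mathbb X)$ and is vaguely continuous on measures of mass at most one. Set

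$$
u(\theta)=\Phi(\nu_\theta-P_0).
$$

Write $\nu_g$, $D(g)$ and $u(g)$ for the corresponding averages over $\theta\sim g$. The mixtures that can compete with $f^*$ are those in

$$
A_\epsilon=\{g:\ \|u(g)\|\le\epsilon,\ \ D(g)\ge1-\epsilon^2\}.
$$

Let $M_j$ be the function in Assumption 3.2(i) at $\theta_j^*$. In either alternative of that assumption,

$$
\int e^{M_j}\frac{\psi_{\theta_j^*}}{f^*}\,dP_0<\infty. \tag{4}
$$

The first alternative gives this by (2), and the second by $\psi_{\theta_j^*}/f^*\le1/w_j^*$. By (4) and Cauchy's estimates, the Taylor series of $\theta\mapsto\psi_\theta/f^*$ converges absolutely in $L^1(P_0)$ near $\theta_j^*$. So $D$ and $u$ extend analytically to a neighborhood of $\theta_j^*$, and may be differentiated under the integral there.

Let $B_j$ be the intersection of $\Theta$ with a small closed cube centered at $\theta_j^*$. We take the $B_j$ to be disjoint compact boxes inside these neighborhoods, with $B:=\bigcup_jB_j\neq\Theta$.

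Call the $i$th coordinate of the $j$th atom *active* if $\partial_iD(\theta_j^*)\ne0$. Because $\theta_j^*$ maximizes $D$, an active coordinate sits at an endpoint of its range in $B_j$. After shrinking $B_j$, the function $D$ decreases at rate at least $c$ as this coordinate moves inward. Since $D\le1$ on the corresponding face,

$$
1-D(\theta)\ge c\,|\theta^{(i)}-\theta_j^{*(i)}|\qquad\text{for }\theta\in B_j\text{ and }(j,i)\text{ active}. \tag{5}
$$

Let $s$ be the number of active coordinates, and define the effective dimension

$$
r=(\kappa-1)+\kappa p+s .
$$

The next lemma shows that a good fit pins down $\kappa$ well-placed components, and also the weight of one distant component, once the others are fixed.

**Lemma 4.2.** *There are boxes $B_j'\subseteq B_j$, each a neighborhood of $\theta_j^*$ in $\Theta$, such that*

$$
\Big\|t\,u(\vartheta)+\sum_{j=1}^\kappa\big(v_ju(\theta_j)-v_j'u(\theta_j')\big)\Big\|\ \ge\ c\Big(|t|+\sum_{j=1}^\kappa|v_j-v_j'|+\sum_{j=1}^\kappa v_j|\theta_j-\theta_j'|\Big)
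$$

*for all $t\in\mathbb R$, $\vartheta\in\Theta\setminus B$, $\theta_j,\theta_j'\in B_j'$ and $v_j,v_j'\ge0$ with $v_\kappa=v_\kappa'$.*

*Proof.* Let $\nu$ lie in the vague closure of $\{\nu_\vartheta:\vartheta\notin B\}$. By (V), either $\nu$ is singular or $\nu=\nu_\theta$ for some $\theta$ that is not an atom of $g^*$. Suppose that, for real $t,a_j$ and $b_j\in\mathbb R^p$,

$$
t\,\Phi(\nu-P_0)+\sum_{j<\kappa}a_ju(\theta_j^*)+\sum_{j\le\kappa}b_j\cdot\nabla u(\theta_j^*)=0. \tag{6}
$$

Put $a=t+\sum_{j<\kappa}a_j$. Use the injectivity of $\Phi$, take the density of the absolutely continuous part, and multiply by $f^*$. This gives

$$
t\psi_\theta+\sum_{j<\kappa}a_j\psi_{\theta_j^*}-af^*+\sum_{j\le\kappa}b_j\cdot\nabla\psi_{\theta_j^*}=0\qquad P_0\text{-a.e.},
$$

where the first term is absent if $\nu$ is singular. The coefficient of $\psi_{\theta_\kappa^*}$ is $-aw_\kappa^*$, so Assumption 3.2(ii) gives $a=0$. The same assumption then gives $a_j=0$ and $b_j=0$, and hence $t=0$.

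By compactness of the closure and of the unit sphere of coefficients, the left side of (6) has norm at least $c(|t|+\sum|a_j|+\sum|b_j|)$, uniformly in $\nu$.

Now take $a_j=v_j-v_j'$ and $b_j=v_j(\theta_j-\theta_j')$. If $B_j'$ has diameter at most $\delta$, then

$$
\begin{aligned}
v_ju(\theta_j)-v_j'u(\theta_j')&=a_ju(\theta_j')+v_j\big(u(\theta_j)-u(\theta_j')\big)\\
&=a_ju(\theta_j^*)+b_j\cdot\nabla u(\theta_j^*)+O\big(\delta(|a_j|+|b_j|)\big).
\end{aligned}
$$

For small $\delta$ the error is absorbed by the lower bound. ∎

A good fit need not contain well-placed components. We show next that, if it does not, it must contain many linearly independent ones. Put

$$
\beta=\min(\gamma,1),\qquad J=\lceil2(r+1)/\beta\rceil .
$$

Call $g$ *$\epsilon$-spread* if it has $J$ distinct atoms $\vartheta_1,\dots,\vartheta_J$ such that the Gram matrix of $u(\vartheta_1),\dots,u(\vartheta_J)$ has smallest eigenvalue at least $\epsilon$.

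**Lemma 4.3.** *For all sufficiently small $\epsilon$, every finitely supported $g\in A_\epsilon$ that is not $\epsilon$-spread satisfies $g(B_j')>w_j^*/2$ for all $j\le\kappa$.*

*Proof.* Otherwise there are $\epsilon_n\to0$, an index $j$, and measures $g_n\in A_{\epsilon_n}$ that are not $\epsilon_n$-spread and have $g_n(B_j')\le w_j^*/2$. Let $\bar g_n$ be the image of $g_n$ under $\theta\mapsto\nu_\theta$. Along a subsequence, $\bar g_n\Rightarrow\bar g$, a probability measure on the compact vague closure of $\{\nu_\theta:\theta\in\Theta\}$. Since $u(g_n)\to0$,

$$
\int\nu\,d\bar g(\nu)=P_0. \tag{7}
$$

Any $J$ distinct points $\nu$ of $\operatorname{supp}\bar g$ are limits of distinct atoms of $\bar g_n$. Their vectors $\Phi(\nu-P_0)$ therefore have a singular Gram matrix. Thus $\operatorname{supp}\bar g$ spans a finite-dimensional space of measures.

By Assumption 3.2(ii), this support contains only finitely many measures $\nu_\theta$. By (V), its other elements are singular. They are linear combinations of finitely many among them, so they are all carried by one $P_0$-null set. Restricting (7) to the complement of that set gives the finite identity

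$$
\sum_\theta\bar g(\{\nu_\theta\})\,\psi_\theta=f^*\qquad P_0\text{-a.e.}
$$

Hence $\bar g(\{\nu_{\theta_j^*}\})=w_j^*$.

Let $O$ be the complement of the closure of $\{\nu_\theta:\theta\notin B_j'\}$. It is open, and it contains $\nu_{\theta_j^*}$ by (V) and Assumption 3.2(ii). The Portmanteau theorem gives $\liminf g_n(B_j')\ge\liminf\bar g_n(O)\ge w_j^*$, a contradiction. ∎

### 4.3 The prior cost of a surplus component

**Proposition 4.4.** *There is $\zeta\in(0,1]$ such that $\Pi(K>\kappa,\ g\in A_\epsilon)\le C\epsilon^{r+\zeta}$ for all sufficiently small $\epsilon$.*

*Proof.* Fix $k>\kappa$. Represent the weights as $w_l=\Gamma_l/S$, where the $\Gamma_l$ are i.i.d. $\mathrm{Gamma}(\gamma,1)$ and $S=\sum_{l\le k}\Gamma_l$. For every interval $I$,

$$
\Pr(\Gamma_l\in I)\le C|I|^\beta. \tag{8}
$$

Let $E=\{g\in A_\epsilon,\ \gamma k/2\le S\le2\gamma k\}$. The sum $S$ is independent of $g$, and it lies in the stated range with probability bounded below uniformly in $k$. So $\Pi(A_\epsilon\mid K=k)\le C\Pr(E)$. Since $\pi$ has all moments, it suffices to prove

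$$
\Pr(E)\le Ck^C\epsilon^{r+\zeta}. \tag{9}
$$

On $E$ we have

$$
\Big\|\sum_{l\le k}\Gamma_lu(\theta_l)\Big\|\le2\gamma k\epsilon,\qquad\sum_{l\le k}\Gamma_l\big(1-D(\theta_l)\big)\le2\gamma k\epsilon^2, \tag{10}
$$

and every term of the second sum is nonnegative. We distinguish four cases.

*Case 1: $g$ is $\epsilon$-spread.* There are at most $k^J$ choices for the $J$ indices involved. Fix one, and condition on all atoms and on the other $\Gamma_l$. Two values $\Gamma,\Gamma'\in\mathbb R^J$ of the remaining variables that both satisfy (10) obey $\sqrt\epsilon\,|\Gamma-\Gamma'|\le4\gamma k\epsilon$. Each of the $J$ variables is thus confined to an interval of length $4\gamma k\sqrt\epsilon$. By (8), this case has probability at most

$$
k^J(Ck\sqrt\epsilon)^{\beta J}\le Ck^C\epsilon^{r+1}.
$$

In the remaining cases $g$ is not $\epsilon$-spread. By Lemma 4.3, each $B_j'$ contains an atom of weight at least $w_j^*/(2k)$. At the cost of a factor $k^\kappa$, exchangeability lets us restrict to the part $E'$ of $E$ on which $g$ is not $\epsilon$-spread and

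$$
\theta_j\in B_j',\qquad\Gamma_j\ge c_0:=\tfrac14\gamma\min_lw_l^*\qquad(j\le\kappa).
$$

Condition on $\Gamma_\kappa$ and on $(\Gamma_l,\theta_l)_{l>\kappa}$. Apply Lemma 4.2, with $t=0$, to the difference of two configurations in $E'$. By (10), each of $\Gamma_1,\dots,\Gamma_{\kappa-1}$ and each coordinate of $\theta_1,\dots,\theta_\kappa$ is confined to an interval of length $Ck\epsilon$. By (5) and (10), each active coordinate is confined to an interval of length $Ck\epsilon^2$. The Gamma density is bounded on $[c_0,\infty)$, and the density of $H$ is bounded on $B$. Therefore

$$
\Pr\big(E'\mid\Gamma_\kappa,\ (\Gamma_l,\theta_l)_{l>\kappa}\big)\le Ck^C\epsilon^r. \tag{11}
$$

It remains to gain a further power of $\epsilon$.

*Case 2: some atom lies outside $B$.* At the cost of another factor $k$, let it be $\theta_{\kappa+1}$. Repeat the proof of (11) without conditioning on $\Gamma_{\kappa+1}$. Lemma 4.2, now with $\vartheta=\theta_{\kappa+1}$ and $t=\Gamma_{\kappa+1}-\Gamma_{\kappa+1}'$, confines the same variables as before. It also confines $\Gamma_{\kappa+1}$ to an interval of length $Ck\epsilon$. By (8), the probability is at most $Ck^C\epsilon^{r+\beta}$.

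*Case 3: all atoms lie in $B$, and $k$ is large.* Let $\Delta(\vartheta_1,\dots,\vartheta_J)$ be the Gram determinant of $u(\vartheta_1),\dots,u(\vartheta_J)$. It is analytic near each of the finitely many boxes that make up $B^J$. By Assumption 3.2(ii), it is positive when the $\vartheta_l$ are distinct and are not atoms of $g^*$. Lemma A.2 gives $c_1>0$ with

$$
H^{\otimes J}\big(B^J\cap\{\Delta\le t\}\big)\le Ct^{c_1}.
$$

Since $\|u\|\le2$ and $g$ is not $\epsilon$-spread, every $J$ of its atoms have $\Delta\le C\epsilon$. Put $k_1=J\lceil(r+1)/c_1\rceil$. If $k\ge k_1$, the first $k_1$ atoms form $k_1/J$ independent blocks of size $J$. This case therefore has probability at most $(C\epsilon^{c_1})^{k_1/J}\le C\epsilon^{r+1}$.

*Case 4: all atoms lie in $B$, and $k<k_1$.* Put $q(\theta)=\prod_{j\le\kappa}|\theta-\theta_j^*|^2$. The product of the closed weight simplex with $B^k$ is a finite union of compact polytopes, near which $\|u(g)\|^2$ and $w_{\kappa+1}q(\theta_{\kappa+1})$ are analytic. If the first function vanishes, then $g=g^*$ by Assumption 3.2(ii), so the second vanishes too. The Łojasiewicz inequality (Theorem A.1) gives

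$$
w_{\kappa+1}\,q(\theta_{\kappa+1})\le C\|u(g)\|^{2c_2},
$$

with one $c_2>0$ for the finitely many $k<k_1$. On $E'$ it follows that $\Gamma_{\kappa+1}\le C\epsilon^{c_2}$, or else $\theta_{\kappa+1}\in B$ lies within $C\epsilon^{c_2/2}$ of an atom of $g^*$. This event has probability at most $C\epsilon^{c_3}$ for some $c_3>0$, and it depends only on the conditioning variables in (11). So this case has probability at most $C\epsilon^{r+c_3}$.

The four cases give (9) with $\zeta=\min(\beta,c_3)$. ∎

### 4.4 Too many components

Let $L_N(g)=\prod_{n\le N}f_g(X_n)/f^*(X_n)$ and $\epsilon_N=N^{-1/2}\log N$. We show that almost surely, for all large $N$,

$$
\int_{K=\kappa}L_N\,d\Pi\ge c\,(N\log N)^{-r/2}, \tag{12}
$$

$$
\int_{g\notin A_{\epsilon_N}}L_N\,d\Pi\le N^{-r}, \tag{13}
$$

$$
\int_{K>\kappa,\ g\in A_{\epsilon_N}}L_N\,d\Pi\le C(\log N)^2\epsilon_N^{r+\zeta}. \tag{14}
$$

Since $r\ge1\ge\zeta$, these bounds give $\Pi(K>\kappa\mid X_{1:N})\le N^{-\zeta/3}$ for large $N$. Together with part (a), this proves part (b) with $\eta=\zeta/4$.

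*Proof of (12).* Put $\rho_j=w_j^*\psi_{\theta_j^*}/f^*$, so that $\sum_j\rho_j=1$. Let $g$ have $\kappa$ components, with all parameters within a small $\delta$ of those of $g^*$. Jensen's inequality, Taylor's theorem and Cauchy's estimates give

$$
\begin{aligned}
\log\frac{f_g}{f^*}&\ge\sum_j\rho_j\log\frac{w_j\psi_{\theta_j}}{w_j^*\psi_{\theta_j^*}}\\
&\ge\sum_j(w_j-w_j^*)\Big(\frac{\psi_{\theta_j^*}}{f^*}-1\Big)+\sum_{j,i}\big(\theta_j^{(i)}-\theta_j^{*(i)}\big)\frac{w_j^*\,\partial_i\psi_{\theta_j^*}}{f^*}-C\delta^2\sum_j\rho_jM_j .
\end{aligned}
$$

The functions of $x$ in the first sum are bounded and have $P_0$-mean zero. Those in the second sum have mean $w_j^*\partial_iD(\theta_j^*)$, which is zero unless $(j,i)$ is active. They are bounded in modulus by $C\rho_jM_j$, which is square integrable by (4), since $(\rho_jM_j)^2\le2\rho_je^{M_j}$.

Let $\delta=(N\log N)^{-1/2}$, and require in addition that the active coordinates be within $\delta^2$ of those of $g^*$. The resulting set of mixing measures has prior mass at least $c\delta^r$. Sum the inequality above over the data. The mean-zero terms contribute $O(\delta\sqrt{N\log\log N})$ by the law of the iterated logarithm. All other terms contribute $O(\delta^2N)$ by the strong law. Both bounds tend to zero, so eventually $L_N\ge1/2$ on the whole set.

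*Proof of (13).* Let $\Omega_N=\{\|\Phi(P_N-P_0)\|\le\epsilon_N/4\}$ and $\xi_N=e^{-(\log N)^2/50}$. By Lemma A.3, for all large $N$ and every probability measure $Q$,

$$
Q^{\otimes N}\big(\|\Phi(P_N-Q)\|>\epsilon_N/4\big)\le\xi_N. \tag{15}
$$

In particular, almost surely $\Omega_N$ holds for all large $N$. For $g\notin A_{\epsilon_N}$, put $Q=\nu_g/D(g)$. Then

$$
\mathbb E\big[L_N(g)\mathbf 1_{\Omega_N}\big]=D(g)^N\,Q^{\otimes N}(\Omega_N).
$$

If $D(g)<1-\epsilon_N^2$, this is at most $e^{-N\epsilon_N^2}\le\xi_N$. Otherwise $\|u(g)\|>\epsilon_N$ and $\|\Phi(Q-\nu_g)\|\le\epsilon_N^2$. Hence $\|\Phi(Q-P_0)\|>\epsilon_N/2$ for large $N$, and (15) again gives the bound $\xi_N$. As $\sum_NN^r\xi_N<\infty$, the claim follows from Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma.

*Proof of (14).* Let $\mathcal A_n=\{K>\kappa,\ g\in A_{\epsilon_{2^n}}\}$. Because $\int f_g/f^*\,dP_0=D(g)\le1$, the process $N\mapsto\int_{\mathcal A_n}L_N\,d\Pi$ is a nonnegative supermartingale started at $\Pi(\mathcal A_n)$. By Ville's maximal inequality, it ever exceeds $n^2\Pi(\mathcal A_n)$ with probability at most $n^{-2}$. Almost surely this happens for only finitely many $n$.

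For large $n$ and $2^n\le N<2^{n+1}$, we have $\epsilon_N\le\epsilon_{2^n}\le2\epsilon_N$. So the domain of integration in (14) lies in $\mathcal A_n$, and Proposition 4.4 gives the bound. This completes the proof of Theorem 2.1. ∎

## 5 Extensions to other data sequences and priors

Inequality (3) uses the data only through the event $P_N\in U$. It is therefore easy to vary the sampling scheme, the prior and the likelihood.

**Corollary 5.1.** *Let Assumption 3.1 hold, and let $x_1,x_2,\dots$ be any sequence with $P_N\Rightarrow P_0$. At sample size $N$, raise the likelihood to a power $\alpha_N>0$ and replace $H$ by $H_N$, both possibly data-dependent. Suppose that the resulting posterior $\Pi_N$ exists, that $N\alpha_N\to\infty$, and that*

$$
\log H_N(W)=o(N\alpha_N)\quad\text{for every nonempty open }W\subseteq\Theta .
$$

*Then for each $k<\kappa$, we have $\Pi_N(K=k\mid x_{1:N})\le e^{-c_kN\alpha_N}$ for all large $N$.*

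*Proof.* In (3), the factor $e^{cN}$ becomes $e^{cN\alpha_N}$. Each $W_l$ contains a product of nonempty open sets, so the minimum in (3) is $e^{-o(N\alpha_N)}$. ∎

The corollary applies almost surely to stationary ergodic data. With $\alpha_N=1$, it also covers a univariate normal prior on the means whose center and standard deviation are the midrange and range of the data, combined with a fixed prior on the variances. For nondegenerate i.i.d. data it suffices that $\mathbb E\log(1+|X_1|)<\infty$, since the logarithm of the range is then $o(N)$ almost surely.

**Corollary 5.2.** *In Theorem 2.1, suppose instead that $\pi_k>0$ exactly for $k\le\tilde k$. Then $\Pi(K=\min(\kappa,\tilde k)\mid X_{1:N})\to1$ almost surely. If $\kappa\ge\tilde k$, only Assumption 3.1 is needed.*

*Proof.* Section 4.1 excludes every $k<\min(\kappa,\tilde k)$. If $\kappa<\tilde k$, Sections 4.2–4.4 exclude $k>\kappa$, since the only positivity they require is $\pi_\kappa>0$. ∎

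The corresponding result of Cai et al. (2021, Theorem B.1) assumes that the posterior concentrates near a compact set of $\tilde k$-component mixtures. Corollary 5.2 needs no such hypothesis.

Theorem 2.1 uses the structure of the prior (1), whereas Cai et al. allow any prior with KL support and only weak continuity of $\theta\mapsto\psi_\theta$. In that setting their identifiability assumption can be dropped. We recall their definitions. A sequence of distributions is *$\mu$-wide* if every sequence at vanishing Lévy–Prokhorov distance from it gives vanishing mass to each closed $\mu$-null set. The family has *degenerate limits* if every tight, $\mu$-wide sequence of components has relatively compact parameters.

**Proposition 5.3.** *Let $\Psi$ be weakly continuous with degenerate limits, and let $\Pi$ be any prior on finite mixing measures. Let the data be i.i.d. from a distribution $P_0$ that is in the KL support of $\Pi$ and is not a finite mixture. Then the posterior diverges almost surely.*

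*Proof.* By Theorem A.4, it suffices to show that $P_0$ is not a weak limit of mixtures $\sum_{j\le k}w_{nj}\psi_{\theta_{nj}}$ with $k$ fixed. Suppose it is, and pass to a subsequence with $w_{nj}\to w_j$. If $w_j>0$, the sequence $\psi_{\theta_{nj}}$ is tight, and a subsequence converges to a measure bounded by $P_0/w_j$. KL support implies $P_0\ll\mu$, so this subsequence is $\mu$-wide by the Portmanteau theorem. Its parameters therefore have a limit point $\theta_j$. By continuity, $P_0$ has density $\sum_{j:w_j>0}w_j\psi_{\theta_j}$, a contradiction. ∎

## 6 Related work

The closest work is Cai et al. (2021). The same authors proved divergence for power posteriors whose power stays away from zero (Cai et al., 2020). Corollary 5.1 reaches every power with $N\alpha_N\to\infty$. The coarsened posterior of Miller and Dunson (2019) keeps $N\alpha_N$ bounded and falls outside it.

For well-specified models, Nobile (1994) and Miller (2023) prove consistency for the count at almost every parameter. Guha et al. (2021, Theorem 3.1) prove it at every parameter for a compact parameter space, under first-order identifiability and further regularity conditions. Under misspecification, Guha et al. show that the mixing measure of Gaussian and Laplace location mixtures contracts to the KL projection, and they note that the projection may have finitely or infinitely many atoms. Such contraction does not imply part (b). For Dirichlet process mixtures, see Miller and Harrison (2014) and Ascolani (2026).

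Nguyen and Nguyen (2025, Section 2.4) study information criteria for misspecified mixtures of bounded order. They show that the selected order is eventually KL-optimal, and they leave open whether penalties on the scale of BIC select the smallest optimal order. Part (b) answers the analogous question for the Bayesian posterior, with no bound on the order.

Several ingredients of our proof come from earlier work. Condition (2) and the variational argument in Lemma 7.1 follow Lindsay (1983). Improving a mixture by one added component underlies the order estimation results of Leroux (1992). It is also the birth move of Richardson and Green (1997), and Miller and Harrison (2014) compare marginal likelihoods of adjacent cluster counts. Compactifying a mixture model with vanishing components goes back to Kiefer and Wolfowitz (1956).

The measures $\nu_g$ are a standard device for misspecified convex models (Patilea, 2001; Kleijn and van der Vaart, 2006). Excluding overfitted mixtures by comparing prior masses follows Chambaz and Rousseau (2008) and Rousseau and Mengersen (2011). The use of analytic geometry for such masses is central to Watanabe (2009). The analyticity argument in Proposition 7.3 is in the style of Smith (1971). The main new steps are the uniform gain in Lemma 4.1, the alternative in Lemma 4.3, and the resulting bound in Proposition 4.4.

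## 7 Examples

We now compute $\kappa$ in two constrained Gaussian models. Throughout, the data are i.i.d. and the prior satisfies Assumption 3.3. Both computations start from an existence lemma.

**Lemma 7.1.** *Let Assumption 3.1 hold and let $\Theta_0\subseteq\Theta$ be compact. Suppose that $\psi_\theta\le Cq$ on $\operatorname{supp}P_0$ for all $\theta\in\Theta_0$, where $q$ is a finite mixture with atoms in $\Theta_0$. Then there is a probability measure $g^*$ on $\Theta_0$ such that $D(\theta):=\int\psi_\theta/f_{g^*}\,dP_0$ is at most $1$ on $\Theta_0$ and equals $1$ for $g^*$-almost every $\theta$.*

*Proof.* The functional $g\mapsto\int\log(f_g/q)\,dP_0$ is bounded above, is weakly upper semicontinuous by Fatou's lemma, and vanishes at the mixing measure of $q$. So it attains a finite maximum at some $g^*$ on $\Theta_0$. Then $w^{-1}\int\log(1-w+w\psi_\theta/f_{g^*})\,dP_0\le0$ for $\theta\in\Theta_0$. Letting $w\downarrow0$ gives $D(\theta)\le1$ by monotone convergence. Finally, $\int D\,dg^*=1$. ∎

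### 7.1 Gaussians with a variance floor

**Proposition 7.2.** *Let $\Psi$ be as in case 3 of Proposition 2.2. For all $k_0\in\mathbb N$, $\rho\in(0,1)$ and $p_0>0$, there is $\Lambda=\Lambda(k_0,\rho,p_0)$ with the following property. Suppose $P_0$ has a density supported on $k_0$ closed balls of radius $\rho\sigma$, each of probability at least $p_0$, whose centers are at least $\Lambda\sigma$ apart. Then $\Pi(K=k_0\mid X_{1:N})\to1$ almost surely.*

The densities within the balls are arbitrary, and $\Lambda$ does not depend on the dimension.

*Proof.* Rescale so that $\sigma=1$. Call the balls $S_j$ and their centers $z_j$. Apply Lemma 7.1 to the components $\mathcal N(m,I)$ with $m$ in the convex hull of the balls. With $d\lambda=(2\pi)^{-d/2}f_{g^*}^{-1}\,dP_0$, we have

$$
D(m)=\int e^{-|x-m|^2/2}\,d\lambda(x).
$$

Projecting $m$ onto the hull cannot increase its distance to any point of the balls, so $D\le1$ on all of $\mathbb R^d$. Every member of $\Psi$ is an average of densities $\mathcal N(m,I)$, so $f_{g^*}$ satisfies (2). By uniqueness of the saturated mixture, it remains to show that $g^*$ has exactly $k_0$ atoms.

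From $f_{g^*}\le(2\pi)^{-d/2}$ and $D(z_j)\le1$ we get $p_0\le\lambda(S_j)\le2$. Choose $R>1$ with $2k_0e^{-(R-1)^2/2}<1$, and let $U_j$ be the closed ball of radius $R$ about $z_j$. Then $D<1$ outside $\bigcup_jU_j$, so $g^*$ is carried by this union. Take $\Lambda>2R$. If $g^*(U_j)=0$, then $\lambda(S_j)\ge p_0e^{(\Lambda-R-1)^2/2}$, which exceeds $2$ for large $\Lambda$. Hence $g^*$ gives mass to every $U_j$.

The Hessian of $\log D$ at $m$ is $\mathrm{Cov}_m-I$, where $\mathrm{Cov}_m$ is the covariance of the probability measure proportional to $e^{-|x-m|^2/2}d\lambda(x)$. For $m\in U_j$, bounding its operator norm by the second moment about $z_j$ gives

$$
\|\mathrm{Cov}_m\|\le\rho^2+\frac{2k_0\sup_{t\ge\Lambda-1}t^2e^{-(t-R)^2/2}}{p_0\,e^{-(R+1)^2/2}} .
$$

This is below $1$ for large $\Lambda$. Then $\log D$ is strictly concave on $U_j$, and $D$ attains its maximal value $1$ at no more than one point there. So $g^*$ has exactly one atom in each $U_j$, and Theorem 2.1 applies. ∎

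### 7.2 Gaussian location mixtures on an interval

**Proposition 7.3.** *Let $\Psi=\{\mathcal N(\theta,1):\theta\in[\theta_-,\theta_+]\}$ with $\theta_-<\theta_+$. Let $P_0$ have a density, with $\int e^{\tau|x|}dP_0<\infty$ for some $\tau>0$. The posterior diverges if and only if $P_0$ has density $f_g$ for some $g$ on $[\theta_-,\theta_+]$ with infinite support. Otherwise it concentrates almost surely on one finite count.*

*Proof.* Assumption 3.1 holds by compactness. Assumption 3.2(i) holds with $M(x)=C+\tau|x|$, and Assumption 3.2(ii) follows from Proposition 2.2. So we need only decide when $\kappa=\infty$.

Suppose $\kappa=\infty$. Apply Lemma 7.1 with $q=(\psi_{\theta_-}+\psi_{\theta_+})/2$. The resulting $g^*$ has infinite support. For every $\theta_0$ in that support, $f_{g^*}(x)\ge ce^{-\tau|x|/2}\psi_{\theta_0}(x)$. Hence the function

$$
D(\theta)=e^{-\theta^2/2}\int e^{\theta x}\,\frac{\varphi(x)}{f_{g^*}(x)}\,dP_0(x),
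$$

where $\varphi$ is the standard normal density, is finite and therefore analytic on a real neighborhood of $\theta_0$. By continuity, $D=1$ on the support of $g^*$. It follows that $D\equiv1$ near an accumulation point of that support. Uniqueness of Laplace transforms now shows that $P_0$ has density $f_{g^*}$.

Conversely, suppose $P_0$ has density $f_g$ and a finite mixture $f$ is saturated. Then $\int(f_g-f)^2/f\,dx=\int f_g/f\,dP_0-1\le0$. So $f_g=f$, and comparing characteristic functions shows that $g$ has finite support. ∎

In this model the KL support consists exactly of the mixtures $f_g$. One inclusion follows from weak compactness of the set of mixing measures. For the other, $g'\mapsto\mathrm{KL}(f_g,f_{g'})$ is weakly continuous by dominated convergence, and $\Pi$ has full weak support. Within the class of Proposition 7.3, the hypotheses of Cai et al. on $P_0$ are therefore necessary as well as sufficient. Laplace data, for instance, yield a finite limiting count here, since their density is not smooth. They yield divergence once means and variances are unrestricted.

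## 8 Discussion

The component-count posterior estimates a definite quantity, the number of components of the best-fitting mixture. Whether that number is useful depends on the component family. When Gaussian components may be arbitrarily narrow, any departure of the data density from a finite mixture makes it infinite. A variance floor sets a resolution, and the count can then be finite and equal to the number of clusters.

Some questions remain. We do not determine how fast the count grows when $\kappa=\infty$, and the exponent $\eta$ in part (b) is not explicit. Theorem 2.1 also does not cover hierarchical priors in which $H$ has random hyperparameters.

## Appendix A: Background

**Theorem A.1 (Łojasiewicz inequality; see Bierstone and Milman, 1988, Theorem 6.4).** *Let $h_1,h_2$ be real analytic near a compact polytope. Suppose every zero of $h_1$ in the polytope is a zero of $h_2$. Then $|h_2|\le C|h_1|^c$ on the polytope for some $c,C>0$.*

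**Lemma A.2.** *Let $h$ be real analytic near a nondegenerate compact box, and not identically zero on it. For some $c,C>0$ and all $t>0$, the part of the box where $|h|\le t$ has Lebesgue measure at most $Ct^c$.*

*Proof.* Near each zero of $h$, make a linear change of coordinates and apply the Weierstrass preparation theorem. This writes $h$ as a nonvanishing function times a monic polynomial of some degree $n\ge1$ in the last coordinate. Such a polynomial has modulus at most $t$ only within distance $t^{1/n}$ of one of its roots. Fubini's theorem and a finite cover complete the proof. ∎

**Lemma A.3.** *If $P_N$ is the empirical distribution of an i.i.d. sample from $Q$, then for all $t>0$,*

$$
\Pr\big(\|\Phi(P_N-Q)\|>N^{-1/2}+t\big)\le e^{-Nt^2/2}.
$$

*Proof.* The norm has second moment at most $1/N$, and it changes by at most $2/N$ when one observation changes. Apply the bounded differences inequality (McDiarmid, 1989). ∎

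**Theorem A.4 (Schwartz, 1965).** *Let $\Pi$ be a prior on densities with $P_0$ in its KL support, meaning that $\Pi(\mathrm{KL}(P_0,f)<\epsilon)>0$ for every $\epsilon>0$. For i.i.d. data from $P_0$, the posterior probability of each weak neighborhood of $P_0$ tends to one almost surely.*

## Appendix B: Proof of Proposition 2.2

The statements about Assumption 3.1 and $\kappa$ hold for more general location-scale families, including multivariate Student families with fixed degrees of freedom.

**Proposition B.1.** *Let $\varphi$ be a positive continuous density on $\mathbb R^d$ with $|z|^d\varphi(z)\to0$ as $|z|\to\infty$. Let*

$$
\psi_{m,\Sigma}(x)=(\det\Sigma)^{-1/2}\varphi\big(\Sigma^{-1/2}(x-m)\big),\qquad m\in\mathbb R^d,\ \Sigma\in\mathcal S,
$$

*where $\mathcal S$ is relatively closed in the positive definite matrices. If $P_0$ gives no mass to affine hyperplanes, then Assumption 3.1 holds. If $\mathcal S$ contains $t^2I$ for all small $t>0$, then a finite mixture is saturated if and only if it is a density of $P_0$.*

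*Proof.* Suppose $(m_n,\Sigma_n)$ has no convergent subsequence. Let $\lambda_n$ be the smallest eigenvalue of $\Sigma_n$, with unit eigenvector $v_n$. We pass to subsequences freely.

Suppose first that $\lambda_n$ is bounded away from zero. Then either $\det\Sigma_n\to\infty$, or $\Sigma_n$ converges in $\mathcal S$ and $|m_n|\to\infty$. In both cases the densities tend to zero locally uniformly.

Otherwise $\lambda_n\to0$, $v_n\to v$ and $v_n\cdot m_n\to b\in[-\infty,\infty]$. On a compact set disjoint from the possibly empty hyperplane $\{x:v\cdot x=b\}$, we eventually have $|v_n\cdot(x-m_n)|\ge c>0$. On that set,

$$
\psi_{m_n,\Sigma_n}(x)\le\lambda_n^{-d/2}\sup_{|z|\ge c\lambda_n^{-1/2}}\varphi(z)\longrightarrow0 .
$$

This verifies Assumption 3.1.

Now let $f$ be saturated, and let $h\ge0$ be continuous with compact support. Integrate (2) at $\theta=(m,t^2I)$ against $h(m)\,dm$, and let $t\downarrow0$. Fatou's lemma gives $\int(h/f)\,dP_0\le\int h\,dx$. Thus $dP_0\le f\,dx$, and equality holds because both sides have mass one. Conversely, a finite mixture that is a density of $P_0$ satisfies (2) with equality. ∎

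It remains to verify Assumption 3.2 for Gaussians. We parametrize by $m$ and the free entries of $\Sigma$, so that $\Theta$ has the required form in all three cases.

For (i), $\log\psi_\theta(x)$ is a quadratic polynomial in $x$ whose coefficients are holomorphic near $\theta_0=(m_0,\Sigma_0)$. Given $\tau>0$, we can therefore take $M(x)=1+\tau|x|^2$ on a small polydisc. For small $\tau$ we have $e^M\psi_{m_0,\Sigma_0}\le C\psi_{m_0,2\Sigma_0}$, and $\psi_{m_0,2\Sigma_0}\in\Psi$.

For (ii), a linear relation has the form $\sum_jq_j(x)\psi_{m_j,\Sigma_j}(x)=0$ with polynomials $q_j$. If it holds $P_0$-a.e., it holds on a set of positive Lebesgue measure, and hence everywhere by analyticity in $x$.

Suppose some $q_j$ is nonzero. By avoiding finitely many proper algebraic sets, choose $v\in\mathbb R^d$ such that $q_j(v)\ne0$ for every nonzero $q_j$, and such that the pairs $(v^\top\Sigma_j^{-1}v,\ v^\top\Sigma_j^{-1}m_j)$ are distinct. Along $x=tv$ with $t\to\infty$, one nonzero term then dominates all the others exponentially, which is impossible. So every $q_j$ vanishes.

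Finally, consider $a\psi_\theta$ plus the derivative of $\psi_\theta$ in a direction $(\dot m,\dot\Sigma)$. With $y=x-m$, its polynomial is

$$
a-\tfrac12\operatorname{tr}(\Sigma^{-1}\dot\Sigma)+\dot m^\top\Sigma^{-1}y+\tfrac12\,y^\top\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}y .
$$

This vanishes identically only if $\dot\Sigma=0$, $\dot m=0$ and $a=0$. ∎
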